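\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\empRisk}{\widehat{\mathcal{R}}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\di}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Maj}{Maj}

\title[Certified risk under covariate shift]{Certified Risk under Covariate Shift: Exact Minimax Slack and the Range of the Lipschitz Bound}
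\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent\textbf{Theorem.}
Let a predictor have Lipschitz conditional risk, and let its covariate law move in a Wasserstein ball of radius $\rho$.
The worst-case risk is to be bounded from $n$ labelled samples.
Suppose the covariates have a continuous positive density in dimension $d$, and put $r=n^{-1/(d+2)}$.
The bound ``empirical risk plus radius times Lipschitz constant'' is asymptotically minimax, constant included, if and only if $\log(r/\rho)/\sqrt{\log n}\to\infty$.
If $\log(\rho/r)/\log\log n\to\infty$, the least possible slack is asymptotic to an explicit multiple of $(\log(\rho/r)/n)^{1/(d+2)}$.
A linear program attains it, and is a valid certificate for every sample size and every covariate law.
Between the two regimes lies a window of multiplicative width $n^{o(1)}$, where the slack is found up to logarithms.
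\end{abstract}

\maketitle

\section{Introduction}

\begin{proposition}[The Lipschitz certificate]\label{prop:lip}
Let $f$ be a predictor on a compact metric space $\cX$, let $\ell$ be a loss with values in $[0,1]$, and let $P(dx,dy)=\mu(dx)P(dy\mid x)$. Put
\[
g(x):=\int\ell(f(x),y)\,P(dy\mid x),\qquad
\risk_P(f):=\int g\,d\mu,\qquad
\Psi:=\sup_{W_1(Q_X,\mu)\le\rho}\int g\,dQ_X .
\]
If $\Lip(g)\le L$, then
\begin{equation}\label{eq:lip}
\risk_P(f)\le\Psi\le\risk_P(f)+L\rho .
\end{equation}
One may take $L=L_\ell L_f+L_Y$ when each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, $f$ is $L_f$-Lipschitz, and $x\mapsto P(\cdot\mid x)$ is $L_Y$-Lipschitz in total variation.
\end{proposition}

\begin{proof}
Integrate $g(x')-g(x)\le L\di(x,x')$ against a coupling. For the last claim, pass from $g(x)$ to $g(x')$ by changing first the argument of $f$ and then the label law.
\end{proof}

The main theorem of Gokavarapu, Gadde, Rajasekhar and Bhargava \cite[Theorems 1.6 and 3.9]{GGRB} is the upper bound in \eqref{eq:lip} with $L=L_\ell L_f$.
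Its finite-sample term is left unspecified.
The omitted term $L_Y$ is needed; see Proposition~\ref{prop:counter}.
We start from the corrected inequality and ask for the best certificate that data can supply.

\subsection{Three questions about one inequality}

\noindent\textbf{Question 1: what can replace $L\rho$?}
For a known integrand, duality gives the worst case exactly \cite{BM,GK,MEK}.
Chu \cite{Chu} replaces the Lipschitz term by a concave majorant.
Xu, Lanzetti and Paccagnan \cite{XLP} and Calafiore \cite{Cal} give asymptotically tight finite-sample certificates for binary losses, with dimension-free rates.
These methods evaluate the loss at transported points.
Under covariate shift a transported point receives a fresh label, so the integrand $g$ is unknown.
Estimated conditional means are treated in \cite{SXZ} for finite context spaces, and in \cite{DHN} for subpopulation shifts.

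\noindent\textbf{Question 2: what is the least statistical term?}
Exact constants are known for recovering or testing a regression function in supremum norm \cite{Kor,Don,LT}.
Ga\"iffas \cite{Gai} obtains a sharp local width under random design in one dimension.
These results give no lower bound for $\Psi$ at a vanishing radius, because a single hidden peak then attracts a vanishing share of the mass.

\noindent\textbf{Question 3: when is the Lipschitz certificate already optimal?}
Equality in \eqref{eq:lip} for some $g$ does not settle this.
The data might reveal that $g$ is not such a function.
We know of no earlier criterion.

\subsection{Assumptions and verifiability}

We observe an i.i.d.\ sample $(X_i,Y_i)_{i\le n}$ from $P$, independent of $f$.
Write $Z_i=\ell(f(X_i),Y_i)$ and $\empRisk=n^{-1}\sum_iZ_i$.

\begin{assumption}[(A1) covariate shift]
The test law is $Q_X(dx)P(dy\mid x)$ with $W_1(Q_X,\mu)\le\rho$, where $0<\rho=\rho_n\le\diam\cX$.
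\end{assumption}

\begin{assumption}[(A2) conditional risk]
$\Lip(g)\le L$ for a known $L>0$.
\end{assumption}

Soundness needs only these two assumptions. The next two are used for optimality.

\begin{assumption}[(A3) regular covariates]
The law $\mu$ has a continuous positive density $p$. Either $\cX=[0,1]^d$ with any norm and $\rho_n\to0$, or $\cX$ is the flat Euclidean torus $\R^d/\mathbb Z^d$ and $\rho_n$ is arbitrary. The volume of the unit ball of the norm is denoted by $\omega$.
\end{assumption}

\begin{assumption}[(A4) full loss range]
There are measurable maps $y_0,y_1$ with $\ell(f(x),y_z(x))=z$ for $z=0,1$ and all $x$. Every classifier with the $0$--$1$ loss qualifies.
\end{assumption}

\begin{definition}[Minimax slack]
Fix $\delta\in(0,1/2)$ and $\mu$. A statistic $U$ has \emph{slack} $t$ if, for every label kernel satisfying (A2),
\[
\Prob(U<\Psi)\le\delta\qquad\text{and}\qquad\Prob(U>\Psi+t)\le\delta .
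\]
Let $\Delta_n$ be the infimum of such $t$ over all statistics, including those that use $\mu$.
\end{definition}

\subsection{Main contributions}

Let $\Phi$ be the standard normal distribution function, and put
\[
z_\delta:=\Phi^{-1}(1-\delta),\qquad r:=n^{-1/(d+2)},\qquad \Lambda:=\log(\rho/r).
\]

\begin{theorem}[Exact minimax slack]\label{thm:main}
Assume \textup{(A1)--(A4)}, and let $n\to\infty$ with $d,p,L,\delta$ fixed.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item We have
\[
\Delta_n\sim L\rho+\frac{z_\delta}{\sqrt n}
\qquad\text{if and only if}\qquad
\frac{\Lambda}{\sqrt{\log n}}\to-\infty .
\]
In that case the certificate $\empRisk+L\rho+(z_\delta+o(1))/(2\sqrt n)$ is asymptotically minimax.
\item If $\Lambda/\log\log n\to+\infty$, then
\[
\Delta_n\sim B_n:=\left(\frac{d(d+1)(d+2)}{4\omega}\cdot\frac{L^d\Lambda}{n}\right)^{\frac1{d+2}}
\sup_{W_1(Q_X,\mu)\le\rho}\int p^{-\frac1{d+2}}\,dQ_X .
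\]
The linear program of Theorem~\ref{thm:sound} attains this slack without knowing $p$.
If $\rho\to0$, the supremum tends to $\int p^{(d+1)/(d+2)}dx$.
\item For every sequence of radii allowed by \textup{(A3)},
\[
\frac1{\sqrt n}+\frac{\min\{\rho,r\}}{\log^2n}\ \lesssim\ \Delta_n\ \lesssim\
\frac1{\sqrt n}+\min\Bigl\{\rho,\ r\log^{\frac1{d+2}}(e+\rho/r)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give the leading constant at every radius $n^{-a}$ with $a>0$ and $a\ne1/(d+2)$.
On the torus they also give it at every fixed radius.
In (ii) we have $B_n/(L\rho)\to0$, so the Lipschitz certificate loses an unbounded factor.

\subsection{Plan}
Section~\ref{sec:prelim} collects facts about transport and the design.
Section~\ref{sec:core1} builds the certificates.
Section~\ref{sec:core2} proves the lower bounds.
Section~\ref{sec:core3} proves the ``only if'' in (i) and completes the theorem.
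Sections~\ref{sec:failure} and~\ref{sec:examples} contain a counterexample and explicit cases.

\section{Preliminaries}\label{sec:prelim}

Constants $c,C$ depend only on $d,p,L,\delta$ and the norm.
The symbols $o$ and $o_P$ are uniform over kernels satisfying (A2).
All asymptotic statements also hold along subsequences.
We write $\mu v=\int v\,d\mu$, and $\mu_n$ is the empirical covariate law.

\subsection{Transport duality}

For continuous $v$ and $\lambda\ge0$, put
\[
S_\rho(\mu,v):=\max_{W_1(Q_X,\mu)\le\rho}\int v\,dQ_X,\qquad
v^\lambda(x):=\max_{y\in\cX}\{v(y)-\lambda\di(x,y)\}.
\]
Then $v^\lambda\ge v$ and $\Lip(v^\lambda)\le\lambda$.
On a compact metric space, strong duality \cite{BM,GK} states that
\begin{equation}\label{eq:dual}
S_\rho(\mu,v)=\inf_{\lambda\ge0}\{\lambda\rho+\mu v^\lambda\}.
\end{equation}
If $v$ is Lipschitz, then $v^\lambda=v$ for $\lambda\ge\Lip(v)$.
So the infimum is attained in $[0,\Lip(v)]$, and $S_{\rho+u}\le S_\rho+u\Lip(v)$.
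Uniform approximation by Lipschitz functions gives, for any fixed continuous $v$,
\begin{equation}\label{eq:cont}
\sup_{\rho\ge0}\,[S_{\rho+u}(\mu,v)-S_\rho(\mu,v)]\to0\qquad(u\downarrow0).
\end{equation}

The next lemma controls all multipliers by a distribution-function band. This device is used for binary losses in \cite{XLP,Cal}.

\begin{lemma}[Empirical centre]\label{lem:centre}
Put $\eta_n:=\bigl(\sqrt\pi+\sqrt{\log(2/\delta)}\bigr)/\sqrt{2n}$. Under \textup{(A2)}, $\Psi\le S_\rho(\mu_n,g)+\eta_n$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Write $g^\lambda=\int_0^1\mathbf 1\{g^\lambda>u\}\,du$.
For fixed $u$, the sets $\{g^\lambda>u\}$, $\lambda\ge0$, are the superlevel sets of the single function $x\mapsto\sup\{\lambda:g^\lambda(x)>u\}$.
The Dvoretzky--Kiefer--Wolfowitz inequality $\Prob(\|F_n-F\|_\infty>s)\le2e^{-2ns^2}$ \cite{Mas} therefore gives
\[
\E\sup_\lambda|\mu_ng^\lambda-\mu g^\lambda|\le\sqrt{\pi/(2n)}.
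\]
One observation changes this supremum by at most $1/n$. Apply the bounded differences inequality and then \eqref{eq:dual}.
\end{proof}

\subsection{Design control}

Assume (A3). Divide $\cX$ into cubes of side $1/\lceil r^{-1}\log n\rceil$, and let $\hat p$ be the histogram on these cubes.
Let $E_n$ be the event that $|\mu_n(B)/\mu(B)-1|\le1/\log n$ for each such cube $B$.

\begin{lemma}[Local sums]\label{lem:design}
We have $\Prob(E_n)\to1$. On $E_n$ the following hold uniformly.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item $\|\hat p-p\|_\infty\to0$ and $W_1(\mu_n,\mu)\to0$.
\item Every ball of radius $r$ contains at most $Cnr^d=Cr^{-2}$ covariates.
\item Let $r\le h\to0$. If $F$ vanishes outside the ball of radius $Ch$ about $a$, $|F|\le C$ and $\Lip(F)\le C/h$, then
\[
\sum_iF(X_i)=np(a)\int_\cX F\,dx+o(nh^d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each expected count is at least $cn^{2/(d+2)}/\log^dn$. Chernoff's bound and a union bound give $\Prob(E_n)\to1$.
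Parts (a) and (b) follow from the counts and the uniform continuity of $p$.
In (c), $F$ varies by $O(1/\log n)$ on each cube.
The cubes meeting its support have total volume $O(h^d)$, and $p=p(a)+o(1)$ on them.
\end{proof}

\section{Core result I}\label{sec:core1}

This section gives the upper bounds. Soundness is proved first, for arbitrary weights. The weights are then tuned.

\subsection{A sound linear program}

Let every point of $\cX$ lie within distance $r$ of one of $a_1,\dots,a_N$. In this subsection $r>0$ may be arbitrary.
For each $j$ choose a probability vector $w_j=(w_{jl})_{l\le n}$, using the covariates only. Put $\kappa=\sqrt{2\log(2/\delta)}$ and
\[
b_j:=L\sum_lw_{jl}\di(a_j,X_l),\qquad s_j:=\tfrac12\|w_j\|_2,\qquad
u_j:=\sum_lw_{jl}Z_l+b_j+\kappa s_j .
\]
Let $\cT$ be the set of nonnegative matrices $\pi$ with
\[
\sum_j\pi_{ij}=\frac1n\quad(i\le n),\qquad \sum_{i,j}\pi_{ij}\di(X_i,a_j)\le\rho+r .
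\]
In the proofs we write $\bar g_j=\sum_lw_{jl}g(X_l)$ and $\xi_j=\sum_lw_{jl}(Z_l-g(X_l))$.

\begin{theorem}[Finite-sample certificate]\label{thm:sound}
Assume \textup{(A1)--(A2)}. For every compact metric space $\cX$, every $\mu$ and every $n$, the statistic
\[
U^{\mathrm{LP}}:=\max_{\pi\in\cT}\sum_{i,j}\pi_{ij}u_j+Lr+\eta_n
\]
satisfies $\Prob(U^{\mathrm{LP}}<\Psi)\le\delta$.
\end{theorem}

\begin{proof}
Condition on the covariates. Take an optimal transport plan for $S_\rho(\mu_n,g)$ and move each destination to a nearest $a_j$.
This gives an element of $\cT$ whose column sums $q_j$ satisfy $\sum_jq_jg(a_j)\ge S_\rho(\mu_n,g)-Lr$.
It does not depend on the labels.
Since $\bar g_j+b_j\ge g(a_j)$,
\[
U^{\mathrm{LP}}\ge S_\rho(\mu_n,g)+\eta_n+\sum_jq_j(\xi_j+\kappa s_j).
\]
We have $\|\sum_jq_jw_j\|_2\le2\sum_jq_js_j$. By Hoeffding's inequality, the last sum is negative with probability at most $e^{-\kappa^2/2}=\delta/2$. Now use Lemma~\ref{lem:centre}.
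\end{proof}

No union bound over the net is needed. By linear programming duality, the maximum equals
\[
\min_{\lambda\ge0}\Bigl\{\lambda(\rho+r)+\frac1n\sum_i\max_j\,[u_j-\lambda\di(X_i,a_j)]\Bigr\}.
\]
Thus one number $\lambda$ witnesses the certificate, and it is checked in $O(nN)$ operations.

\subsection{Slack at large radii}

Assume (A3) and $\Lambda\to\infty$. Put
\[
h:=r\Lambda^{\frac1{d+2}},\qquad
t(x):=\left(\frac{d(d+1)(d+2)L^d\Lambda}{4\omega\,n\,p(x)}\right)^{\frac1{d+2}},\qquad H(x):=\frac{t(x)}L .
\]
Then $t/h$ is a fixed continuous positive function, and $B_n=S_\rho(\mu,t)\asymp h$.
Also $h\to0$, $h=o(\rho)$ and $r+n^{-1/2}=o(h)$.
For $K(u)=(1-\|u\|)_+$, polar integration gives
\[
I_1:=\int K=\frac{\omega}{d+1},\qquad I_2:=\int K^2=\frac{2\omega}{(d+1)(d+2)} .
\]
Hence
\begin{equation}\label{eq:balance}
2np(x)L^2H(x)^{d+2}I_2=d\Lambda .
\end{equation}

Take $(a_j)$ to be a maximal $r$-separated set. Define $\hat H$ like $H$, with $\hat p$ in place of $p$. Take
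\[
w_{jl}\ \propto\ \bigl(1-\di(a_j,X_l)/\hat H(a_j)\bigr)_+ ,
\]
with uniform weights if this is undefined.
The conical kernel and the density-dependent bandwidth come from sharp supremum-norm estimation \cite{Kor,Don,Gai}. Here the bandwidth also depends on $\rho$.

\begin{proposition}\label{prop:upper}
If $\Lambda\to\infty$, then $U^{\mathrm{LP}}\le\Psi+B_n+o_P(h)$. In particular $\Delta_n\le(1+o(1))B_n$.
\end{proposition}

\begin{proof}
Work on $E_n$. All estimates are uniform in $\pi\in\cT$.
On the torus, call every pair $(i,j)$ good.
On the cube, call it good if $X_i$ is at distance at least $2\sqrt\rho$ from the boundary and $\di(X_i,a_j)\le\sqrt\rho$.
By Markov's inequality and $E_n$, the other pairs have $\pi$-mass $o(1)$.

Let $V$ have density $K/I_1$. Apply Lemma~\ref{lem:design}(c) to the kernel at $a_j$, to its square, and to its products with $\di(a_j,\cdot)/h$ and $(g-g(a_j))/h$. If $j$ belongs to a good pair, this and \eqref{eq:balance} give
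\begin{equation}\label{eq:local}
\begin{gathered}
b_j=(1-I_2/I_1)\,t(a_j)+o(h),\qquad
s_j\sqrt{2d\Lambda}=(I_2/I_1)\,t(a_j)+o(h),\\
\bar g_j=\E_V\, g(a_j+H(a_j)V)+o(h).
\end{gathered}
\end{equation}
A fixed fraction of each small ball centred in $\cX$ lies in $\cX$. So, for every $j$,
\begin{equation}\label{eq:crude}
b_j+s_j\sqrt\Lambda+|\bar g_j-g(a_j)|\le Ch .
\end{equation}

\emph{Step 1: smoothing raises the worst case by only $o(h)$.}
Let $\lambda\in[0,L]$ be optimal in \eqref{eq:dual} for $g$, and put $\varphi=g^\lambda$. On the cube, its defining formula extends $\varphi$ to $\R^d$. Put $\bar\varphi(x)=\E_V\,\varphi(x+H(x)V)$.
For a good pair, with $x=X_i$ and $a=a_j$, we claim that
\begin{equation}\label{eq:couple}
\E_V\di\bigl(x+H(x)V,\ a+H(a)V\bigr)\le\di(x,a)+o(h).
\end{equation}
The excess over $\di(x,a)$ is at most $|H(a)-H(x)|$. This is $o(h)$ on the cube, and also on the torus when $\di(x,a)\le\sqrt h$.
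In the remaining case the norm is Euclidean and $\E V=0$. The left side is then at most
\[
\bigl(\di(x,a)^2+Ch^2\bigr)^{1/2}\le\di(x,a)+Ch^{3/2}.
\]

Since $g(y)\le\varphi(x)+\lambda\di(x,y)$ for all $x,y$, \eqref{eq:local} and \eqref{eq:couple} give
\[
\bar g_j\le\bar\varphi(X_i)+\lambda\di(X_i,a_j)+o(h)
\]
for good pairs. By \eqref{eq:crude}, the same holds with $O(h)$ for the others. The function $\bar\varphi$ is bounded and nonrandom. Therefore
\[
\sum_{i,j}\pi_{ij}\bar g_j\le\mu_n\bar\varphi+\lambda\rho+o(h)=\mu\bar\varphi+\lambda\rho+o_P(h).
\]

Next we show that $\mu\bar\varphi=\mu\varphi+o(h)$. Divide $\cX$ into cubes $B$ of side comparable to $\sqrt h$.
Freezing $p$ and $H$ on each cube changes $\int(\bar\varphi-\varphi)p$ by $o(h)$, since $|\bar\varphi-\varphi|\le Ch$ and $H$ varies by $o(h)$.
For $\|v\|\le Ch$, the function $D_v=\varphi(\cdot+v)-\varphi$ is $O(h)$. Hence
\[
\Bigl|\int_B\bigl(\varphi(x+v)+\varphi(x-v)-2\varphi(x)\bigr)dx\Bigr|
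=\Bigl|\int_BD_v-\int_{B-v}D_v\Bigr|\le Ch^{3/2}\operatorname{vol}(B).
\]
The claim follows because $V$ is symmetric. We conclude that
\begin{equation}\label{eq:step1}
\sum_{i,j}\pi_{ij}\bar g_j\le\Psi+o_P(h).
\end{equation}

\emph{Step 2: the budget limits the search for large noise.}
Put $\gamma_{ij}=e^{-d\Lambda}(1+\di(X_i,a_j)/\rho)^{-d-1}$.
A ball of radius $2^k\rho$, $k\ge0$, contains at most $C2^{kd}e^{d\Lambda}$ net points. So $\sum_j\gamma_{ij}\le C$. Let
\[
G_i:=\max_j\Bigl(\xi_j/s_j-\sqrt{2\log(1/\gamma_{ij})}\Bigr)_+ .
\]
Given the covariates, Hoeffding's inequality yields $\Prob(G_i>u)\le\sum_j\gamma_{ij}e^{-u^2/2}$. Hence $\E G_i\le C$. Moreover
\[
\xi_j\le s_j\Bigl(\sqrt{2d\Lambda}+\sqrt{2(d+1)\di(X_i,a_j)/\rho}+G_i\Bigr).
\]
The $\pi$-average of the middle term is bounded, by Jensen's inequality and the budget.
The $\pi$-average of $G_i$ is $n^{-1}\sum_iG_i=O_P(1)$.
Finally, $\max_js_j=o(h)$ by \eqref{eq:crude}. Together with \eqref{eq:local}, this gives
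\[
\sum_{i,j}\pi_{ij}(\xi_j+b_j+\kappa s_j)\le\sum_{i,j}\pi_{ij}t(a_j)+o_P(h).
\]
The column marginal of $\pi$ is within $\rho+o(1)$ of $\mu$ in $W_1$. By \eqref{eq:cont} applied to $t/h$, the sum on the right is at most $B_n+o(h)$. Add \eqref{eq:step1} and $Lr+\eta_n=o(h)$.
\end{proof}

\subsection{Slack of the Lipschitz certificate}

\begin{proposition}\label{prop:upperlip}
For fixed $z>z_\delta$ and large $n$, the statistic $\empRisk+L\rho+z/(2\sqrt n)$ has slack $L\rho+z/\sqrt n$.
\end{proposition}

\begin{proof}
By \eqref{eq:lip}, it suffices that each event $\pm(\empRisk-\risk_P(f))>z/(2\sqrt n)$ has probability at most $\delta$. The variance of $Z_1$ is at most $1/4$. Use the Berry--Esseen theorem if it exceeds $1/\log n$, and Chebyshev's inequality otherwise.
\end{proof}

\section{Core result II}\label{sec:core2}

We turn to lower bounds, under (A1)--(A4).
Every $L$-Lipschitz $g\colon\cX\to[0,1]$ occurs in the model: draw $Z\sim\operatorname{Bernoulli}(g(X))$ and set $Y=y_Z(X)$.
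We use only these laws.

\subsection{Priors with matching moments}

Moment matching for nonsmooth functionals follows Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}.
Chebyshev priors with an isolated atom appear in Wu and Yang \cite{WY}.

\begin{lemma}[Reduction to testing]\label{lem:test}
Suppose $\Psi\le y$ with probability at least $1-\alpha$ under one prior on $g$, and $\Psi\ge y+t$ with probability at least $1-\alpha$ under another. If the two laws of the sample are at total variation distance less than $1-2\delta-2\alpha$, then $\Delta_n\ge t$.
\end{lemma}

\begin{proof}
If $U$ has slack less than $t$, the event $\{U\ge y+t\}$ has probability at most $\delta+\alpha$ under the first law and at least $1-\delta-\alpha$ under the second.
\end{proof}

\begin{lemma}[An atom outside an interval]\label{lem:cheb}
Let $I$ be a compact interval, $x_0\notin I$, $u=2\di(x_0,I)/|I|$ and $k\ge1$. There are probability measures $\nu$ on $I$ and $\nu'$ on $I\cup\{x_0\}$ with the same first $k$ moments and
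\[
\nu'(\{x_0\})\ge\max\bigl\{e^{-k^2u},\ (2+2u)^{-k}\bigr\}.
\]
\end{lemma}

\begin{proof}
After an affine map, $I=[-1,1]$ and $x_0=1+u$.
Interpolation at the nodes $\cos(i\pi/k)$, $0\le i\le k$, represents evaluation at $x_0$ on polynomials of degree at most $k$ by a signed measure $\sigma$ of total mass $1$.
Its $i$th weight has sign $(-1)^i$, which is the value of the Chebyshev polynomial $T_k$ at that node.
So its absolute mass is $T:=T_k(1+u)$, and $\sigma_+$ has mass $(1+T)/2\le T$.
Normalize $\sigma_+$ and $\delta_{x_0}+\sigma_-$ to get $\nu$ and $\nu'$.
Finally, $T\le(2+2u)^k$ and $T\le\cosh(k\sqrt{2u})\le e^{k^2u}$.
\end{proof}

The next lemma iterates the inequality of von Bahr and Esseen \cite{vBE}. An exponent near $1$ will give the sharp constant.

\begin{lemma}[Mixtures in $L^q$]\label{lem:mix}
Let $\zeta_1,\dots,\zeta_m\ge-1$ be independent and centred under a reference law. Let $1<q\le2$, and suppose $v:=2\sum_j\E|\zeta_j|^q\le1$.
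Mix the densities $\prod_j(1+\theta\zeta_j)$ over two laws of $\theta\in[0,1]$ with the same first $k\ge1$ moments.
The two mixtures are at total variation distance at most $(v^k/k!)^{1/2}$.
\end{lemma}

\begin{proof}
The map $x\mapsto\operatorname{sgn}(x)|x|^{q-1}$ is H\"older of order $q-1$ with constant at most $2$. Integrating gives
\[
|x+y|^q\le|x|^q+q\operatorname{sgn}(x)|x|^{q-1}y+2|y|^q.
\]
Thus $\E|F_0+\zeta_mF_1|^q\le\E|F_0|^q+2\E|\zeta_m|^q\,\E|F_1|^q$ whenever $F_0,F_1$ depend only on the other variables. By induction,
\[
\E\Bigl|\sum_{J\subset\{1,\dots,m\}}c_J\prod_{j\in J}\zeta_j\Bigr|^q\le\sum_J|c_J|^q\prod_{j\in J}2\E|\zeta_j|^q .
\]
For the difference of the two mixtures, $|c_J|\le1$, and $c_J=0$ when $|J|\le k$.
The right side is then at most $\sum_{l>k}v^l/l!\le v^k/k!\le1$. Take $q$th roots.
\end{proof}

In each application we condition on covariates in $E_n$. Their law is the same under both priors, so this costs $o(1)$ in total variation.

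\subsection{Large radii}

We need a hidden peak near almost every point under one prior, and near almost no point under the other.
Evidence from different regions must not accumulate.
To prevent this, the second prior puts many peaks in a few regions.
A related question, the probability that a noisy bit string was all zeros, is central to population recovery \cite{PSW}.

\begin{proposition}\label{prop:lowerlarge}
If $\Lambda/\log\log n\to\infty$, then $\Delta_n\ge(1-o(1))B_n$.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. The constants $C$ do not depend on it.

\emph{Construction.}
Divide $\cX$ into cubical blocks of side $1/\lceil1/(\eps\rho)\rceil$. There are at most $n$ blocks for large $n$.
Inside each block place $m\asymp(\eps\rho/h)^d$ disjoint balls of radius $\max H$, with centres $x_j$. Then $\log m\sim d\Lambda$. Define cones
\[
\phi_j(x):=L\bigl((1-\eps)H(x_j)-\di(x,x_j)\bigr)_+ .
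\]
Put
\[
k=\lceil\log n\rceil,\qquad\gamma=\eps^{2d+1},\qquad\theta_0=\frac{\gamma}{4k^2},\qquad M=\frac{\log(1/\gamma)}{\theta_0}.
\]
For fixed $\eps$ we have $M=O(\log^2n)=m^{o(1)}$.
Lemma~\ref{lem:cheb} with $I=[\theta_0,1]$ and $x_0=0$ gives $\nu,\nu'$ with $\nu'(\{0\})\ge e^{-\gamma}\ge1-\gamma$.

Independently in each block, draw $\theta$ and then activate each cone independently with probability $\theta M/m$.
Let $g$ be $1/2$ plus the sum of the active cones.
The cones have disjoint supports, so this sum is their maximum and is $L$-Lipschitz.
The \emph{low} prior draws $\theta$ from $\nu'$. The \emph{high} prior draws it from $\nu$.
A block contains an active cone with probability at most $\gamma$ under the low prior, and at least $1-e^{-\theta_0M}=1-\gamma$ under the high prior.

\emph{Indistinguishability.}
Take $g\equiv1/2$ as reference, and let $\cL_j$ be the likelihood ratio of $1/2+\phi_j$.
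Given the covariates, the $\cL_j$ are independent with mean one.
Lemma~\ref{lem:design}(c) and \eqref{eq:balance} give
\[
2\sum_i\phi_j(X_i)^2=(1+o(1))(1-\eps)^{d+2}d\Lambda .
\]
Take $q=1+\eps$, so that $q(1-\eps)^{d+2}<1-\eps$. By Taylor expansion, for large $n$,
\begin{align*}
\E\cL_j^q&=\prod_i\frac{(1+2\phi_j(X_i))^q+(1-2\phi_j(X_i))^q}2\\
&\le\exp\Bigl((2+o(1))q(q-1)\sum_i\phi_j(X_i)^2\Bigr)\le m^{\eps(1-\eps)} .
\end{align*}
Given $\theta$, the labels in a block have density $\prod_j(1+\theta\zeta_j)$ with $\zeta_j=(M/m)(\cL_j-1)$.
Since $|\cL_j-1|^q\le1+\cL_j^q$,
\[
v\le4m(M/m)^qm^{\eps(1-\eps)}=4M^qm^{-\eps^2}\to0 .
\]
Apply Lemma~\ref{lem:mix} and sum over blocks. The total variation distance is at most $n/\sqrt{k!}+o(1)\to0$.

\emph{Separation.}
Let $O$ be the union of the blocks with an active cone, and $O'$ its $(\rho/\eps)$-neighbourhood.
By Markov's inequality, every admissible $Q_X$ has $Q_X(O)\le\mu(O')+\eps$.
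Each point is within $\rho/\eps$ of at most $C\eps^{-2d}$ blocks. So $\E\mu(O')\le C\eps$ under the low prior.
Since $0\le g-1/2\le Ch\mathbf 1_O$, that prior gives
\[
\Psi\le\tfrac12+\sqrt\eps\,h\quad\text{with probability at least }1-C\sqrt\eps .
\]

For the high prior, let $C_0\eps\rho$ bound the diameter of a block.
Let $Q^*$ attain $S_\rho(\mu,t)$, and put $Q'=(1-C_0\eps)Q^*+C_0\eps\mu$. Then $W_1(Q',\mu)\le(1-C_0\eps)\rho$.
In each block of $O$, move all the mass of $Q'$ to the centre of an active cone. The resulting law is admissible.
With probability at least $1-\sqrt\eps$ we have $Q'(O^c)\le\sqrt\eps$, and then
\[
\Psi\ge\tfrac12+B_n-e(\eps)h .
\]
Here $e(\eps)$ is $C\sqrt\eps$ plus the modulus of continuity of $t/h$ at distance $C\eps$. It tends to $0$ with $\eps$.
Apply Lemma~\ref{lem:test}, let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\subsection{Small and intermediate radii}

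Both remaining bounds use one family.
For $w\le r$, place $N\asymp w^{-d}$ disjoint balls of radius $w$ inside $\cX$, with centres $x_j$ on a regular grid of spacing comparable to $w$. Let
\[
g=\beta+\sum_j\theta_j\phi_j,\qquad\phi_j(x):=L(w-\di(x,x_j))_+,
\]
where $\beta=1/2+o(1)$ and the $\theta_j\in[0,1]$ are i.i.d.
Relative to $g\equiv\beta$, the labels in ball $j$ have density $\prod_i(1+\theta_j\zeta_i)$, with
$\zeta_i=\phi_j(X_i)(Z_i-\beta)/(\beta(1-\beta))$.
By Lemma~\ref{lem:design}(b), the quantity $v$ of Lemma~\ref{lem:mix} with $q=2$ satisfies
\begin{equation}\label{eq:v}
v\le C(w/r)^2 .
\end{equation}

\begin{proposition}\label{prop:lowersmall}
If $\Lambda/\sqrt{\log n}\to-\infty$, then $\Delta_n\ge(1-o(1))(L\rho+z_\delta/\sqrt n)$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and $z\in(0,z_\delta)$. Put
\[
G=\min\{-\Lambda,(\log n)^{2/3}\},\qquad w=re^{-G/2},\qquad k=\lceil4\log n/G\rceil .
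\]
The hypothesis gives $k=o(G)$. Also $N=n^{d/(d+2)+o(1)}$.
Lemma~\ref{lem:cheb} with $I=[0,\eps]$ and $x_0=1$ gives $\nu,\nu'$ with
\[
\tau:=\nu'(\{1\})\ge(\eps/4)^k=e^{-o(G)} .
\]
Thus $N\tau\to\infty$. Since $\rho\le we^{-G/2}$, also $\tau w/\rho\to\infty$.
The low prior uses $\nu$ and $\beta=1/2$. The high prior uses $\nu'$ and $\beta=1/2+z/\sqrt n$.

\emph{Indistinguishability.}
By \eqref{eq:v}, $v\le e^{-G/2}$ for large $n$. So changing $\nu'$ to $\nu$ costs at most $Nv^{k/2}+o(1)\le N/n+o(1)$ in total variation.
Next change $\beta$, with the $\theta_j$ fixed. Uniformly in them, $g=1/2+o(1)$.
By Taylor expansion and the central limit theorem, the log-likelihood ratio tends to a normal law with variance $4z^2$ and mean $\mp2z^2$ under the two hypotheses.
By convexity, the total distance is at most $2\Phi(z)-1+o(1)$, and $2\Phi(z)-1<1-2\delta$.

\emph{Separation.}
The sum $\sum_j\theta_j\,\mu\phi_j$ has the same mean under both priors. Its variance is $O(w^{d+2})=o(1/n)$.
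Hence $\risk_P(f)$ concentrates, to within $o_P(n^{-1/2})$, at two values that differ by $z/\sqrt n$.

Under the low prior $\Lip(g)\le\eps L$, so $\Psi\le\risk_P(f)+\eps L\rho$.
Under the high prior, with probability tending to one, at least $N\tau/2$ cones have $\theta_j=1$.
Moving all the mass in their balls to the centres costs at least $c\tau w\ge\rho$, and gains exactly $L$ times the cost.
Moving a suitable fraction of it shows that $\Psi=\risk_P(f)+L\rho$.

Lemma~\ref{lem:test} gives $\Delta_n\ge(1-\eps)L\rho+(z-o(1))/\sqrt n$. Let $\eps\downarrow0$ and $z\uparrow z_\delta$.
\end{proof}

\begin{proposition}\label{prop:lowerall}
For large $n$, $\Delta_n\ge c\,(n^{-1/2}+\min\{\rho,r\}/\log^2n)$.
\end{proposition}

\begin{proof}
The two constant functions $1/2$ and $1/2+z/\sqrt n$ give the first term, as above.
For the second, take $\beta=1/2$, $k=\lceil\log n\rceil$ and $w=c_0\min\{\rho,r\}$ with $c_0$ small.
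Lemma~\ref{lem:cheb} with $I=[0,1-k^{-2}]$ and $x_0=1$ gives $\nu'(\{1\})\ge e^{-4}$.
By \eqref{eq:v}, $v\le1$. At most $n$ balls contain data, so the total variation distance is at most $n/\sqrt{k!}+o(1)\to0$.

Under $\nu$ we have $\Psi\le\max g\le1/2+(1-k^{-2})Lw$.
For $l\le N$, each point has at least $l$ centres within distance $Clw$.
So under $\nu'$ its distance to the nearest centre with $\theta_j=1$ has a geometric tail on the scale $w$.
By Markov's inequality, with probability at least $1-Cc_0-o(1)$, all the mass can reach such centres at cost at most $\rho$.
Then $\Psi=1/2+Lw$. Lemma~\ref{lem:test} gives $\Delta_n\ge Lw/k^2$.
\end{proof}

\section{Core result III}\label{sec:core3}

We now show that the scale $\sqrt{\log n}$ in Proposition~\ref{prop:lowersmall} is exact.
Throughout this section (A1)--(A3) hold and, for a fixed $A\ge1$,
\begin{equation}\label{eq:A}
\rho\ge re^{-A\sqrt{\log n}} .
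\end{equation}
A single slope of $g$ at scale $\rho$ may be lost in the noise. The number of steep slopes can still be tested.

\subsection{Steep pairs and the gain from shift}

Let $s$ range over the numbers $2^j\rho/4\le\diam\cX$, $j\ge0$. There are $O(\log n)$ such scales.
At each scale fix a maximal $(s/100)$-separated set.
Let $\cE_s$ consist of the ordered pairs $e=(a,b)$ of its points with $s/2\le\di(a,b)\le3s$.
Then $|\cE_s|\le Cs^{-d}$, and each point belongs to at most $C$ pairs. Define
\[
D_e:=\frac{g(b)-g(a)}{L\di(a,b)}\in[-1,1],\qquad
\Theta(\alpha):=\sum_ss^{d+1}\,\#\{e\in\cE_s:|D_e|\ge\alpha\}.
\]
Put $\Gamma:=\Psi-\risk_P(f)\in[0,L\rho]$.

\begin{lemma}\label{lem:steep}
There are constants $c_1,C_1>0$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item If $\Gamma\ge0.95L\rho$, then $\Theta(0.8)\ge c_1\rho$.
\item If $\Gamma\le\eps L\rho$ and $0<2\eps\le\alpha\le1$, then $\Theta(\alpha)\le C_1\alpha^{-d-1}\eps\rho$.
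\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\psi=g^{0.9L}-g$. By \eqref{eq:dual}, $\mu\psi\ge0.05L\rho$.
Let $y$ attain $g^{0.9L}(x)$, and put $l=\di(x,y)$. Then $g(y)-g(x)\ge0.9Ll$ and $\psi(x)\le0.1Ll$.
If $l<\rho/4$, then $\psi(x)\le0.025L\rho$.
Otherwise $l\in[s,2s)$ for some scale $s$, and $\psi(x)\le0.2Ls$.
The net points nearest to $x$ and $y$ then form a pair in $\cE_s$ with $D_e\ge0.88/1.02>0.8$.
Each pair arises in this way only for $x$ in a ball of mass at most $Cs^d$.
Integrating gives $\mu\psi\le0.025L\rho+C\Theta(0.8)$.

(b) Let $\lambda$ be optimal in \eqref{eq:dual}, and put $\psi=g^\lambda-g\ge0$.
Then $\Gamma=\lambda\rho+\mu\psi$. So $\lambda\le\eps L$, $\mu\psi\le\eps L\rho$ and $\Lip(\psi)\le2L$.
If $e=(a,b)\in\cE_s$ and $|D_e|\ge\alpha$, then
\[
|\psi(a)-\psi(b)|\ge(\alpha-\eps)Ls/2\ge\alpha Ls/4.
\]
Hence $\psi\ge\alpha Ls/8$ on the ball of radius $\alpha s/16$ about one endpoint.
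These balls have mass at least $c(\alpha s)^d$ and bounded overlap. Therefore
\[
\Theta(\alpha)\le C\alpha^{-d}\sum_ss\,\mu\{\psi\ge\alpha Ls/8\}\le C\alpha^{-d}\,\frac{16\,\mu\psi}{\alpha L}.\qedhere
\]
\end{proof}

\subsection{Counting steep pairs from noisy labels}

We use unbiased estimation of a polynomial, as in \cite{CL,HJM}.

\begin{lemma}\label{lem:count}
Under \eqref{eq:A} there are $\alpha=\alpha(A,d)\in(0,0.1)$ and a statistic $\hat\Theta$ such that
\[
\tfrac12\Theta(0.8)-o_P(\rho)\le\hat\Theta\le\Theta(\alpha)+o_P(\rho).
\]
\end{lemma}

\begin{proof}
Choose an odd integer $k=c_A\sqrt{\log n}+O(1)$, where $c_A=d/(4A(d+2)^2)$.
Choose $\alpha<0.1$ so that $(4\alpha)^k\le e^{-2A\sqrt{\log n}}$ for large $n$.
Split the sample into $2k$ groups of size $\lfloor n/(2k)\rfloor$.

At scale $s$, consider the balls of radius $s/\log n$ about the net points. They are disjoint for large $n$.
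With probability tending to one, every group has at least $cns^d/(k\log^dn)$ covariates in every such ball, at every scale.
This follows from Chernoff's bound, since the expected counts are at least $n^{2/(d+2)-o(1)}$.
Condition on such covariates.

In $D_e$, replace $g(a)$ and $g(b)$ by the averages of the losses of group $l$ in the two balls. Call the result $\hat D_{e,l}$.
These $2k$ estimates are independent, with means $D_e+O(1/\log n)$.
For large $n$, their variances and Hoeffding variance proxies are at most
\[
\sigma_s^2:=(\log n)^{d+1}(r/s)^{d+2}.
\]
We set $\hat\Theta=\sum_ss^{d+1}\sum_{e\in\cE_s}V_e$, with $V_e$ defined as follows.

\emph{Scales $s\ge r\log^2n$.}
Let $V_e=\mathbf 1\{|\hat D_{e,1}|\ge1/2\}$. Here $\sigma_s^2\le(\log n)^{-d-3}$. By Hoeffding's inequality, with probability tending to one, all these pairs satisfy
\[
\mathbf 1\{|D_e|\ge0.8\}\le V_e\le\mathbf 1\{|D_e|\ge\alpha\}.
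\]

\emph{Scales $s<r\log^2n$.}
Let $V_e=\Maj(\hat y_1,\dots,\hat y_k)$, where
\[
\Maj(y):=\sum_{\substack{J\subset\{1,\dots,k\}\\|J|>k/2}}\ \prod_{l\in J}y_l\prod_{l\notin J}(1-y_l),\qquad
\hat y_l:=\frac{\hat D_{e,2l-1}\hat D_{e,2l}+\alpha^2}{1+2\alpha^2}.
\]
By independence, $\E V_e=\Maj(y)$ with $y_l=(D_e^2+\alpha^2+o(1))/(1+2\alpha^2)\in[0,1]$.
This is the probability that a majority of $k$ independent trials succeed.
So $\E V_e\in[0,1]$ for all $e$.
If $|D_e|\ge0.8$, then every $y_l\ge1/2$, and $\E V_e\ge1/2$.
If $|D_e|<\alpha$, then every $y_l\le4\alpha^2$, and $\E V_e\le(4\alpha)^k$.
Pairs of the last kind contribute at most $Cr(\log n)^2e^{-2A\sqrt{\log n}}=o(\rho)$ to the mean of $\hat\Theta$.

It remains to bound the fluctuation at these scales. By independence and \eqref{eq:A},
\[
\|V_e\|_2\le\prod_l\bigl(\|\hat y_l\|_2+\|1-\hat y_l\|_2\bigr)\le\bigl(C(1+\sigma_s^2)\bigr)^k\le n^{\frac d{4(d+2)}+o(1)} .
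\]
At one scale, pairs with no common endpoint give independent variables.
Also $s\le\rho n^{o(1)}$ and $s\le n^{-1/(d+2)+o(1)}$.
So the contribution of scale $s$ has standard deviation at most
\[
Cs^{1+d/2}\,n^{\frac d{4(d+2)}+o(1)}\le\rho\,n^{-\frac d{4(d+2)}+o(1)} .
\]
The sum over the $O(\log n)$ scales is $o(\rho)$.
\end{proof}

\subsection{A strictly better certificate}

\begin{proposition}\label{prop:better}
Under \eqref{eq:A} there is a constant $\eps>0$ such that $\Delta_n\le(1-\eps+o(1))L\rho$.
\end{proposition}

\begin{proof}
Take $\alpha$ from Lemma~\ref{lem:count}. Choose $\eps\le\alpha/2<0.05$ with $C_1\alpha^{-d-1}\eps\le c_1/8$. Put
\[
U:=\empRisk+\frac{\log n}{\sqrt n}+L\rho\,\bigl(1-0.05\cdot\mathbf 1\{\hat\Theta<c_1\rho/4\}\bigr).
\]
The following statements hold with probability tending to one, uniformly.
First, $|\empRisk-\risk_P(f)|\le n^{-1/2}\log n=o(\rho)$.
If $\Gamma<0.95L\rho$, then $U\ge\Psi$ for either value of the indicator.
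If $\Gamma\ge0.95L\rho$, the indicator is $0$ by Lemmas~\ref{lem:steep}(a) and~\ref{lem:count}, and again $U\ge\Psi$.

If $\Gamma>\eps L\rho$, then $U-\Psi\le(1-\eps+o(1))L\rho$.
If $\Gamma\le\eps L\rho$, the indicator is $1$ by Lemmas~\ref{lem:steep}(b) and~\ref{lem:count}, and $U-\Psi\le(0.95+o(1))L\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ``if'' in (i) follows from Propositions~\ref{prop:upperlip} and~\ref{prop:lowersmall}.
If $\Lambda/\sqrt{\log n}$ does not tend to $-\infty$, then \eqref{eq:A} holds along a subsequence for some $A$. Proposition~\ref{prop:better} then gives the ``only if''.

Part (ii) follows from Theorem~\ref{thm:sound}, Propositions~\ref{prop:upper} and~\ref{prop:lowerlarge}, and \eqref{eq:cont}.

The lower bound in (iii) is Proposition~\ref{prop:lowerall}.
For the upper bound, every subsequence has a further subsequence on which $\rho/r$ is bounded or tends to infinity.
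Use Proposition~\ref{prop:upperlip} in the first case and Proposition~\ref{prop:upper} in the second.
\end{proof}

\section{Failure modes and a barrier}\label{sec:failure}

\subsection{A smooth predictor is not enough}

\begin{proposition}\label{prop:counter}
Under covariate shift, the inequality $\Psi\le\risk_P(f)+\rho L_\ell L_f$ can fail.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $[0,1]$, and let $Y\in\{0,1\}$ with $P(Y=1\mid x)=x$.
Take $f\equiv0$ and $\ell(u,y)=\min\{1,|u-y|\}$. Then $L_f=0$ and $g(x)=x$.
For $\rho\le1/2$, the map $x\mapsto x+2\rho(1-x)$ costs $\rho$ and raises the risk by $\rho$.
\end{proof}

The proof of \cite[Lemma 3.8]{GGRB} computes both $g(x)$ and $g(x')$ with the label law at $x$. That step loses $L_Y$.

\subsection{A statistical barrier}

By Theorem~\ref{thm:main}(iii), slack of order $n^{-1/2}$ is attainable exactly when $\rho=O(n^{-1/2})$.
The lower bounds apply to a constant classifier and a known covariate law.
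Better verification of the predictor therefore cannot remove them.
In particular, the dimension-free rates of \cite{XLP,Cal} do not extend to this covariate-shift model.

\section{Worked examples}\label{sec:examples}

\begin{example}[Uniform covariates on an interval]
Let $\cX=[0,1]$, $p\equiv1$ and $\rho=n^{-a}$. Then $\omega=2$ and $\Lambda=(1/3-a)\log n$. Theorem~\ref{thm:main} gives
\[
\Delta_n\sim
\begin{cases}
\bigl((1-3a)L\log n/(4n)\bigr)^{1/3},&0<a<1/3,\\
Ln^{-a},&1/3<a<1/2,\\
(L+z_\delta)n^{-1/2},&a=1/2,\\
z_\delta n^{-1/2},&a>1/2.
\end{cases}
\]
\end{example}

\begin{example}[The effect of an uneven design]
Work on the torus, in regime (ii).
If $\rho\to0$, the density enters through $\int p^{(d+1)/(d+2)}\le1$. The uniform design is then the hardest.
If $\rho=\diam\cX$, it enters through $(\min p)^{-1/(d+2)}\ge1$. The uniform design is then the easiest.
\end{example}

\section{Conclusion}

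The corrected Lipschitz certificate is asymptotically minimax precisely when $\log(r/\rho)/\sqrt{\log n}\to\infty$.
When $\rho/r$ exceeds every power of $\log n$, a linear program is asymptotically minimax, and its slack has a closed form.
That program is sound without any assumption on the covariate law.

Some cases are not settled here.
In the window $-O(\sqrt{\log n})\le\Lambda\le O(\log\log n)$, the slack is determined only up to logarithms.
Fixed radii are treated only on the torus.
Throughout, $L$ is known and the predictor is independent of the certification sample.

\end{document}
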